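# Exact p-Values After Linkage Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A test for a difference between two clusters must account for the fact that the clusters were found in the same data. The standard correction restricts the null distribution to a *truncation set*: the positions along a curve of data sets at which the clustering is unchanged. For hierarchical clustering, two basic cases have been left to Monte Carlo approximation. One is complete linkage, and the other is unknown noise variance with more than two clusters. We compute the truncation set exactly in both. For $n$ points, all seven standard linkages, any number of clusters, and known or unknown variance, the running time is $O(n^2\log n)$, except that complete linkage with unknown variance takes $O(n^{2+\varepsilon})$. The exponent 2 is optimal. We also show where tractability ends. If just two observations have different known variances from the rest, the p-value is #P-hard to compute for average, weighted, Ward, centroid and median linkage, while single and complete linkage remain polynomial.

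## 1 Introduction

**Overview.** Analysts often cluster a data set and then test whether two of the clusters have different means. Classical tests reject far too often in this setting. Gao, Bien and Witten [7] obtained a valid test by conditioning on the clustering, and Yun and Barber [15] extended it to unknown variance. Both tests embed the data in a one-parameter family of data sets. The p-value is a tail probability restricted to the set $S$ of parameters that reproduce the observed clusters, so the computational task is to find $S$.

Gao et al. find $S$ for six of the seven standard linkages. They list the seventh, complete linkage, among the methods for which it cannot be computed efficiently, and use importance sampling [7, §4.1]. Complete linkage is the default in R's `hclust`. With unknown variance and three or more clusters, Yun and Barber use importance sampling for every linkage [15, §3.4.2]. Sampling reruns the clustering for each draw and can miss short intervals of $S$ that dominate a small p-value.

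We close both gaps, starting from an idea that Balcan, Dick and Lang [1] developed for metric learning. They follow all executions of a linkage algorithm as the distances vary with a parameter. For complete linkage, they observe that an execution can change only when two pairwise distances change order. The curve of a selective test is such a family of distances, so their observation already yields a polynomial algorithm, with running time $O(n^6)$. Our main work is to reduce this to about the cost of clustering once.

**Our Results.** Our first contribution is an exact algorithm for both tests, all seven linkages, and any number $K$ of clusters (Theorem 1).

| Variance | Linkage | Method in [7, 15] | This paper |
|---|---|---|---|
| known | single, average, weighted, Ward | $O(n^2\log n)$ | $O(n^2\log n)$ |
| known | centroid, median | $O(n^3)$ in the worst case | $O(n^2\log n)$ |
| known | complete | Monte Carlo | $O(n^2\log n)$ |
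| unknown, $K\ge3$ | all but complete | Monte Carlo | $O(n^2\log n)$ |
| unknown | complete | Monte Carlo | $O(n^{2+\varepsilon})$ |

With unknown variance, the order of the merges changes along the curve. We show that the constraint imposed by any one pair of subclusters nevertheless changes form only a constant number of times. For complete linkage, each constraint is also a maximum of up to $n^2$ nonconvex functions. We treat these constraints together as a covering problem in the plane, which we solve in almost linear time.

Our second contribution is a pair of lower bounds. The set $S$ can consist of $\Omega(n^2)$ intervals (Theorem 2). With known but unequal variances, the p-value is #P-hard to compute and NP-hard to approximate for the five linkages that have a linear update rule (Theorem 3). Thus single and complete linkage are the only standard linkages that are tractable along every curve, unless P = NP.

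**Related work.** The closest earlier result is [7, Theorem 2], which writes $S$ as an intersection over pairs of subclusters when the variance is known. Our Lemma 1 extends it to a varying merge order. Their formula holds for complete linkage too, and evaluating it one pair of points at a time gives an $O(n^3)$ algorithm for known variance.

Chen and Gao [3] test a single feature, and González-Delgado et al. [6] allow equicorrelated observations. Theorem 1 covers both tests. The latter paper finds no tractable valid p-value under general dependence, and Theorem 3 gives one obstruction. Chen and Gao [4] propose different tests for an unknown feature covariance, based on Markov chain sampling together with closed forms for $k$-means and hierarchical clustering. Parametric programming [8, 10] finds truncation sets for general procedures by sweeping the curve and rerunning the procedure on each piece. Its cost grows with the number of executions, which our algorithms do not enumerate.

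Balcan et al. [2] showed that a sequence of merges can depend on exponentially many intervals of a linkage parameter. Sharma [13] proved that tuning power-mean linkage is NP-hard, and Dhulipala et al. [5] simulated circuits by average linkage on graphs. Our reduction uses these two ideas, reading digits and evaluating gates, on the specific Euclidean curve that the test prescribes. Our algorithms use three standard tools: upper envelopes [12], heavy paths [14], and the mergeable Li Chao tree, a folklore data structure from programming contests.

## 2 Testing After Linkage Clustering

Let $x\in\mathbb R^{n\times q}$ have rows $x_1,\dots,x_n$, and let $d_{ij}=\|x_i-x_j\|^2$. Linkage clustering starts from singletons and repeatedly merges the two clusters that minimize a function $D$, breaking ties by a fixed rule on indices. The minimum value is the *height* of the merge. Fix $2\le K<n$, and let $\mathcal C(x)=\{C_1,\dots,C_K\}$ be the partition after $n-K$ merges.

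Single and complete linkage take $D(A,B)$ to be the minimum and the maximum of $d_{ij}$ over $A\times B$. For the other five linkages, each cluster $A$ has weights $\lambda^A$ summing to one and a center $m_A=\sum_i\lambda^A_ix_i$. The weights are uniform for average, centroid and Ward linkage. For weighted and median linkage, $\lambda^{A\cup B}=(\lambda^A+\lambda^B)/2$. Then

$$
D(A,B)=\begin{cases}\sum_{i,j}\lambda_i^A\lambda_j^Bd_{ij}&\text{average, weighted,}\\ \|m_A-m_B\|^2&\text{centroid, median,}\\ \frac{2|A||B|}{|A|+|B|}\|m_A-m_B\|^2&\text{Ward.}\end{cases}
$$

We call these five *linear*. For them, $D(A\cup B,G)$ is a linear combination of $D(A,G)$, $D(B,G)$ and $D(A,B)$, with coefficients that depend only on the cluster sizes [9].

**Definition 1.** A *path* through $x$ is a family $x(\theta)$, indexed by an open interval $\Theta$, with $x(\theta_0)=x$. We require the $d_{ij}(\theta)$ to be rational functions of bounded degree with a common positive denominator. The *truncation set* is
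$$S=\{\theta\in\Theta:\mathcal C(x(\theta))=\mathcal C(x)\}.$$

**Definition 2.** A path is *shape-preserving* if $C_1,\dots,C_K$ can be divided into groups $0$ and $1$ so that $d_{ij}(\theta)=\rho_g(\theta)d_{ij}$ whenever $i,j$ lie in the same cluster of group $g$. Here $\rho_0=1$, and $\rho_1$ is a positive, strictly monotone rational function of bounded degree. A path is a *translation* if $x_i(\theta)=x_i+(\theta-\theta_0)v_k$ for all $i\in C_k$ and some vectors $v_1,\dots,v_K$. A translation is shape-preserving, with group $1$ empty and no $\rho_1$ needed.

Each test below compares $C_1$ with $C_2$. Its p-value is
$$p=\Pr(Z\ge\theta_0\mid Z\in S),$$
where $Z$ has a known continuous law. Put $\nu=\mathbf 1_{C_1}/|C_1|-\mathbf 1_{C_2}/|C_2|$.

*Known variance.* Suppose the columns of the data are independent Gaussian vectors with unknown means and a known covariance $U$. Let $\theta_0=\|x^\top\nu\|$, $u=x^\top\nu/\theta_0$ and $c=U\nu/(\nu^\top U\nu)$. The test uses
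$$x(\theta)=x+(\theta-\theta_0)\,cu^\top\quad(\theta>0),\qquad Z\sim\sqrt{\nu^\top U\nu}\;\chi_q.\tag{1}$$
For $U=\sigma^2I$ this is the test of [7], and the path is a translation. For general $U$ it is the same test with the decomposition of Lee et al. [11]. It is valid because, for fixed $\nu$ and random data $X$ under the null, $X-c\nu^\top X$ and the length and direction of $X^\top\nu$ are independent.

*Unknown variance.* Suppose $U=\sigma^2I$ with $\sigma$ unknown, and let $m=|C_1|+|C_2|\ge3$. Write $x=x^{(0)}+x^{(1)}+x^{(2)}$, where $x^{(0)}=\nu\nu^\top x/\|\nu\|^2$. Row $i$ of $x^{(1)}$ is $x_i$ minus the mean of its cluster if $i\in C_1\cup C_2$, and zero otherwise. After a change of parameter, the path of [15] is
$$x(\theta)=x^{(2)}+\|x^{(0)}+x^{(1)}\|_F\left(\frac{2\theta}{1+\theta^2}\frac{x^{(0)}}{\|x^{(0)}\|_F}+\frac{1-\theta^2}{1+\theta^2}\frac{x^{(1)}}{\|x^{(1)}\|_F}\right)\tag{2}$$
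for $0<\theta<1$, and $(m-2)\bigl(2Z/(1-Z^2)\bigr)^2\sim F_{q,(m-2)q}$. This path is shape-preserving. Group $1$ is $\{C_1,C_2\}$, and $\rho_1$ is proportional to $\bigl((1-\theta^2)/(1+\theta^2)\bigr)^2$.

Call $x$ *generic* if the $d_{ij}$ are positive and distinct. For a linear linkage, we also require the possible values $D(A,B)$ to be positive and to differ for different pairs $\{A,B\}$ of disjoint sets. Almost every $x$ is generic. Indeed, $D(A,B)$ is a quadratic form in which $\langle x_i,x_j\rangle$ has a negative coefficient exactly when one of $i,j$ is in $A$ and the other in $B$. Different pairs therefore give different polynomials.

To *compute* $S$ means to list disjoint intervals whose union differs from $S$ in finitely many points. This determines $p$. We use the real RAM, with unit cost for algebraic operations on a constant number of polynomials of bounded degree. Running times exclude the $O(n^2q)$ cost of forming the functions $d_{ij}(\theta)$.

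**Theorem 1.** *Let $x$ be generic, and let $S$ be the truncation set of a shape-preserving path through $x$.*

1. *For single linkage and the five linear linkages, $S$ can be computed in $O(n^2\log n)$ time.*
2. *For complete linkage on a translation, $S$ can be computed in $O(n^2\log n)$ time.*
3. *For complete linkage in general, $S$ can be computed in $O(n^{2+\varepsilon})$ time for every fixed $\varepsilon>0$.*

The proof compares the clustering of $x(\theta)$ with a simpler process. The *isolated run* always merges the closest pair among those contained in a common $C_k$.

The $n-K$ merges observed on $x$ form a forest with roots $C_1,\dots,C_K$. A *cross pair* consists of two nodes from different trees. If the merge $\omega$ has observed height $h_\omega$ and belongs to group $g$, put $\eta_\omega(\theta)=\rho_g(\theta)h_\omega$. A node is *present at* $\omega$ if it is a current cluster just before the isolated run performs $\omega$.

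**Lemma 1.** *For all but finitely many $\theta$, the isolated run on $x(\theta)$ performs exactly the observed merges, with heights $\eta_\omega(\theta)$ and in the observed order within each group. Moreover, $\theta\notin S$ if and only if some cross pair $G,G'$ is present at some merge $\omega$ and satisfies $D(G,G';\theta)<\eta_\omega(\theta)$.*

*Proof sketch.* Scaling preserves the comparisons within a group. The true run follows the isolated run until it merges a cross pair, and such a merge is never undone. ∎

Let $H(G,G';\theta)$ be the largest height $\eta_\omega(\theta)$ of a merge at which both $G$ and $G'$ are present, or $-\infty$ if there is none. The two groups can interleave in quadratically many ways as $\theta$ varies, but each pair sees only a few of these changes.

**Lemma 2.** *After $O(n^2)$ preprocessing, the following takes $O(1)$ time per cross pair: divide $\Theta$ into $O(1)$ intervals on each of which, up to finitely many points, $H(G,G';\cdot)$ is $-\infty$ or one specified function $\eta_\omega$.*

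*Proof sketch.* The groups interleave according to the running maxima of their heights. Hence $H$ depends only on the relative order of at most six merges. ∎

Appendix A gives the full proofs.

**Extensions.** Single and complete linkage are tractable on *every* path, for every $x$, by the ordering argument of [1, Lemma 1]. The nonzero functions $d_{ij}(\theta)-d_{kl}(\theta)$ have $O(n^4)$ roots in total. Between consecutive roots the order of the distances is fixed, and so is the output. One run of the clustering algorithm per interval therefore determines $S$. This covers (1) with an arbitrary covariance $U$.

## 3 Efficient Computation of Truncation Sets

This section describes the algorithms behind Theorem 1. Each one lists intervals whose union is the complement of $S$, and then sorts them. Appendix B proves the lemmas.

**Linear and single linkage.** There are $O(n^2)$ cross pairs. For a linear linkage, the update rule gives each rational function $D(G,G';\cdot)$ in constant time from those of smaller pairs. By Lemma 2, each set $\{\theta:D(G,G';\theta)<H(G,G';\theta)\}$ consists of $O(1)$ intervals. By Lemma 1, their union is the complement of $S$.

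For single linkage the heights increase along the isolated run, so its last merge has height $\max_\omega\eta_\omega(\theta)$. This is a maximum of at most two functions, one per group. A violation in Lemma 1 gives $d_{ij}(\theta)<\max_\omega\eta_\omega(\theta)$ for some $i,j$ in different trees. Conversely, such a pair gives a violation at the last merge, by the clusters that then contain $i$ and $j$. We again obtain $O(n^2)$ intervals. This proves part 1.

**Complete linkage on a translation.** Here the merge order is fixed, with heights $h_1<\dots<h_{n-K}$. Each $d_{ij}(\theta)$ is convex, so
$$I(G,G',t)=\{\theta:d_{ij}(\theta)<h_t\text{ for all }(i,j)\in G\times G'\}$$
is an interval. It grows with $t$, so we need it only at the last step at which both $G$ and $G'$ are present. We may ignore pairs of trees with $v_k=v_l$, since their distances are constant and cause no violation at $\theta_0$.

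> **Algorithm 1**
> 1. Create a structure $T(\{i\},\{j\})$ for every cross pair of leaves.
> 2. For $t=1,\dots,n-K-1$, let $A,B$ be the nodes merged at step $t$. For each current node $G$ of another tree:
>    - report $I(A,G,t)$ and $I(B,G,t)$;
>    - meld $T(A,G)$ and $T(B,G)$ into $T(A\cup B,G)$.
> 3. Report $I(G,G',n-K)$ for every current cross pair.
> 4. Return the complement of the reported intervals.

**Lemma 3.** *Algorithm 1 can be implemented in $O(n^2\log n)$ time.*

Together with Lemma 1, this proves part 2.

**Complete linkage with rescaling.** On the path (2), a single cross pair can exclude many intervals, and the pairs that are present depend on $\theta$. We work in the plane with coordinates $(\theta,\tau)$, where $\tau$ is a merge height. Two points $i,j$ keep their clusters apart from the height at which both have joined them up to the height $d_{ij}(\theta)$. This defines a region of the plane. A violation is a merge that none of the relevant regions covers.

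We first solve the covering problem for regions with flat bottoms. A *curtain* is a set $\{(\theta,\tau):\theta\in J,\ \gamma\le\tau<f(\theta)\}$, where $J$ is an interval. In the next two lemmas, all functions are rational of bounded degree and have no poles in $\Theta$.

**Lemma 4.** *Given horizontal segments and curtains, $M$ in total, the projection onto the $\theta$-axis of the uncovered parts of the segments can be computed in $O(M^{1+\varepsilon})$ time.*

Rescaling makes the bottoms slope, but they come from a small family of curves.

**Lemma 5.** *Let $r$ be positive and strictly monotone on $\Theta$. Consider $m$ horizontal segments at distinct positive levels, and $N$ regions*
$$R_e=\{(\theta,\tau):\max(\gamma_e,\ \beta_er(\theta))<\tau<f_e(\theta)\},$$
*where the numbers $\beta_e\ge0$ take $c$ distinct values. The projection of the uncovered parts of the segments can be computed in $O((N+mc)^{1+\varepsilon})$ time.*

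**Lemma 6.** *For complete linkage on a shape-preserving path, the complement of $S$ is, up to finitely many points, the union of the answers to instances of Lemma 5. Each instance has $N+mc=O(n^2)$. Their total size is $O(n^2\log^2n)$, and they can be built in time proportional to that size.*

Solving these instances and sorting the output takes $O(n^{2+2\varepsilon}\log^3n)$ time. Since $\varepsilon$ is arbitrary, part 3 follows.

## 4 Lower Bounds

The running times in Theorem 1 are close to the size of the output. Both results of this section are proved in Appendix C.

**Theorem 2.** *For each of the seven linkages and each $m\ge2$, there is a generic data set with $n=2m+1$ and $K=m+2$ for which the truncation set of (1), with $U=I$, requires at least $m^2$ intervals.*

If the variances within a tested cluster differ, the path (1) deforms that cluster. Moving a single point relative to the rest of its cluster is enough to make the linear linkages intractable.

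**Theorem 3.** *Fix a linear linkage and $K=3$. The input is a rational data set and a positive rational diagonal matrix $U$, all but two of whose diagonal entries are equal. Computing the p-value of (1) to within $2^{-n}$ is #P-hard. Distinguishing $p\le2^{-n}$ from $p\ge1/3$ is NP-hard.*

*Proof sketch.* One cluster absorbs the other points one at a time, and each choice between two candidates evaluates a threshold gate. The first gates read the binary digits of the test statistic. The others evaluate a formula on those digits. The final partition records only the last gate, so $S$ contains one interval per satisfying assignment. ∎

## 5 Conclusion

The tests of Gao, Bien and Witten and of Yun and Barber can be computed exactly in near-quadratic time, for every standard linkage and any number of clusters, with no additional conditioning. Under unequal variances, single and complete linkage remain tractable and the five linear linkages do not.

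These are worst-case results, and we report no experiments. The hard instances use high dimension and exponentially large coordinates. We leave open whether the factor $n^\varepsilon$ can be made polylogarithmic, and whether Theorem 3 holds in fixed dimension.

## A Appendix for Testing After Linkage Clustering

**Proof of Lemma 1.** Exclude each $\theta$ at which $\eta_\omega(\theta)=\eta_{\omega'}(\theta)$ for two different merges. Also exclude each $\theta$ at which $D(G,G';\theta)=\eta_\omega(\theta)$ for a cross pair and a merge. For single and complete linkage, the latter equation implies $d_{ij}(\theta)=\eta_\omega(\theta)$ for some $i,j$ in different trees. In every case we are equating two rational functions that differ at $\theta_0$, by genericity. So only finitely many $\theta$ are excluded.

Suppose that in each group the isolated run has performed an initial part of that group's observed merges. At $\theta_0$, the next observed merge of group $g$ is the unique closest pair among the pairs allowed in that group. At $\theta$, the values of all these pairs are multiplied by $\rho_g(\theta)>0$, so the same pair is closest. The isolated run therefore performs the next observed merge of one of the groups. The first assertion follows by induction.

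If no cross pair satisfies the stated inequality, every merge of the isolated run is the unique minimizer among all current pairs. The true run is then the isolated run, and $\theta\in S$. Otherwise, let $\omega$ be the first merge at which the inequality holds. The runs agree before $\omega$, and at that step the true run merges a cross pair. One of its final clusters then meets two of the $C_k$, so $\theta\notin S$. ∎

**Proof of Lemma 2.** List the merges of each group in their observed order. Call a merge a *leader* if it is higher than all earlier merges in its list. A *block* consists of a leader and the merges that follow it before the next leader. Tabulate the leader of each merge and the highest merge in each contiguous range of each list. This takes $O(n^2)$ time.

We claim that the isolated run performs the blocks without interruption, in increasing order of their leaders' heights $\eta_\omega(\theta)$. Suppose both groups are at the start of a block. The run chooses the lower of the two leaders. All other merges in that block are lower still, so they are performed before the other leader. Leaders increase within each list, and the claim follows by induction.

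Consequently, the order of two merges from different groups is decided by comparing $\rho_1(\theta)$ with a constant. Since $\rho_1$ is monotone, this order changes at most once.

Fix a cross pair. Let $\omega$ be the later of the merges that create $G$ and $G'$, or the start of the run if both are leaves. Let $\omega'$ be the earlier of the merges that consume them, or the last merge of the run if both are roots. The pair is present exactly at the merges after $\omega$, up to and including $\omega'$.

The identities of $\omega$ and $\omega'$, and their order, depend only on the order of at most six merges: two creating, two consuming, and the last of each group. They are therefore constant on each of $O(1)$ intervals. On each interval there are three cases.

- If $\omega$ does not precede $\omega'$, then $H=-\infty$.
- If it does and they lie in the same block, the table gives the highest merge in the range.
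- Otherwise the range contains the leader of the block of $\omega'$. By the claim, this leader is the highest merge performed up to $\omega'$, so it attains $H$. ∎

## B Appendix for Efficient Computation of Truncation Sets

### B.1 Translations

**Proof of Lemma 3.** Fix two trees $C_k,C_l$ with $a=\|v_k-v_l\|^2>0$. For $e\in C_k\times C_l$, write $d_e(\theta)=a\bigl((\theta-z_e)^2+w_e\bigr)$. Call $e$ *empty at $t$* if $w_e\ge h_t/a$. Otherwise, $\{\theta:d_e(\theta)<h_t\}$ is the interval with endpoints $z_e\pm\sqrt{h_t/a-w_e}$. We show how to detect an empty element of a set, or else find its smallest right endpoint. Left endpoints are symmetric.

Define a total order $\prec_t$ as follows. The empty elements come first, by decreasing $w_e$. The others follow, by increasing right endpoint. Ties are broken by index.

Any two elements $e,f$ change order at most once as $t$ increases. To see this, suppose $w_e<w_f$. While $f$ is empty, $f\prec_te$. Afterwards, the right endpoint of $e$ minus that of $f$ is
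$$z_e-z_f+\sqrt{h_t/a-w_e}-\sqrt{h_t/a-w_f},$$
which strictly decreases in $t$. If $w_e=w_f$, the order can change only when both stop being empty.

Store each set in a balanced binary tree whose leaves are the steps $1,\dots,n-K$. Each node holds at most one element, and only occupied nodes are allocated. The invariant is that the $\prec_t$-minimum of the set lies on the path from the root to leaf $t$. A singleton is stored at the root, and a query takes $O(\log n)$ time.

To insert an element at an empty node, store it there. At an occupied node, compare it with the resident at the middle step of the node's range, and keep the smaller. By the single-crossing property, the other element can be smaller only on an initial or final part of the range that avoids the middle. Comparisons at the two ends identify this part. Insert the element in the child containing that part, or discard it if the part is empty.

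To meld two trees, return one if the other is empty. Otherwise meld their left subtrees, meld their right subtrees, and insert the element of one root at the other root. An element leaves the path to $t$ only when a $\prec_t$-smaller one stays on it, so the invariant is preserved.

Every meld of two nonempty subtrees, and every insertion step at an occupied node, moves an element down one level or discards it. No element ever moves up. There are at most $n^2$ elements and the depth is $O(\log n)$, so these steps cost $O(n^2\log n)$ in total. Algorithm 1 makes $O(n^2)$ melds and queries and sorts $O(n^2)$ intervals, which gives the bound. ∎

### B.2 Rescaling

We use the following fact [12]. For any fixed $\delta>0$, the upper envelope of $M$ partially defined algebraic functions of one variable, each of constant description complexity, has $O(M^{1+\delta})$ pieces and can be computed in $O(M^{1+\delta})$ time. After a rational change of parameter, we may assume that $\Theta$ is bounded.

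**Proof of Lemma 4.** Sort the segments by level and the curtains by $\gamma$ into one list, placing curtains first in ties. A curtain can cover only segments that follow it. It covers a point $(\theta,\tau)$ of such a segment exactly when $\theta\in J$ and $\tau<f(\theta)$.

For a contiguous sublist $L$, let $F_L(\theta)$ be the highest level of a segment of $L$ that has a point over $\theta$ not covered by any curtain of $L$. Put $F_L(\theta)=-\infty$ if there is none. This is a step function, and the required projection is $\{F_L>-\infty\}$ for the whole list.

Split $L$ into $B$ consecutive parts $L_1,\dots,L_B$ of nearly equal size. Let $E_s$ be the upper envelope of the tops of the curtains in the parts before $L_s$, with value $-\infty$ where there is none. Define
$$F'_s(\theta)=\begin{cases}F_{L_s}(\theta)&\text{if }F_{L_s}(\theta)\ge E_s(\theta),\\-\infty&\text{otherwise.}\end{cases}$$
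Then $F_L=\max_sF'_s$. Indeed, if an earlier curtain covers the highest surviving point of $L_s$ over $\theta$, it also covers all lower points of $L_s$ over $\theta$.

Let $\sigma(M)$ be the largest number of pieces of $F_L$ for $|L|\le M$. On each piece of the common refinement of $F_{L_s}$ and $E_s$, we compare a constant with one function of bounded degree. Taking a maximum of step functions creates no new breakpoints. Hence
$$\sigma(M)\le c_0B\bigl(\sigma(\lceil M/B\rceil)+O(M^{1+\delta})\bigr),$$
where $c_0$ depends only on the degree bound. Choose a constant $B$ with $B^\delta\ge4c_0$. Then $\sigma(M)=O(M^{1+\delta})$.

The running time satisfies $T(M)\le B\,T(\lceil M/B\rceil)+O(M^{1+\delta}\log M)$, so $T(M)=O(M^{1+2\delta})$. Take $\delta=\varepsilon/2$. ∎

**Proof of Lemma 5.** Let the levels be $\tau_1<\dots<\tau_m$. Reflecting $\theta$ if necessary, assume that $r$ decreases. The set
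$$V(\beta,\tau)=\{\theta\in\Theta:\beta r(\theta)<\tau\}$$
grows with $\tau$. It is empty, or all of $\Theta$, or an interval $(z,\sup\Theta)$ with $z=z(\beta,\tau)\in\Theta$.

For $\tau>\gamma_e$, the slice of $R_e$ at level $\tau$ is the union of the sets $J\cap V(\beta_e,\tau)$, where $J$ ranges over the components of $\{f_e>\tau\}$. A component that meets $V(\beta_e,\tau)$ either contains $z(\beta_e,\tau)$ or lies inside $V(\beta_e,\tau)$. Call it *clipped* in the first case and *inner* in the second.

*Clipped components.* Let $y_e(\tau)$ be the right endpoint of the clipped component of $e$ at level $\tau>\gamma_e$, when there is one. This partial function is defined by a first-order formula over the reals of constant size. It therefore consists of $O(1)$ algebraic pieces of bounded degree.

For each value $\beta$, compute the upper envelope $Y_\beta$ of the functions $y_e$ with $\beta_e=\beta$, and evaluate it at all $m$ levels. At level $\tau_b$, the clipped components of these regions cover exactly the interval $\bigl(z(\beta,\tau_b),Y_\beta(\tau_b)\bigr)$, or nothing if $Y_\beta(\tau_b)$ is undefined. Remove these intervals from the given segments. At most $m(c+1)$ segments remain.

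*Inner components.* The *anchors* of $e$ are the two ends of $\Theta$ and, if $f_e$ is not constant, its critical points. There are $O(1)$ anchors. For an anchor $a$, let $J(a,\tau)$ be the component of $\{f_e>\tau\}$ that contains $a$. If $a$ is an end of $\Theta$, take instead the component with endpoint $a$. Let $J(a,\tau)$ be empty if there is no such component. By Rolle's theorem, every component is $J(a,\tau)$ for some anchor.

As $\tau$ grows, $J(a,\tau)$ shrinks and $V(\beta_e,\tau)$ grows. So the condition
$$\tau_b>\gamma_e\quad\text{and}\quad J(a,\tau_b)\subseteq V(\beta_e,\tau_b)$$
is monotone in $b$. Find the least index $b^*$ satisfying it by binary search. If it exists, create the curtain
$$\{(\theta,\tau):\theta\in J(a,\tau_{b^*}),\ \tau_{b^*}\le\tau<f_e(\theta)\}.$$
This curtain lies in $R_e$, because $\max(\gamma_e,\beta_er(\theta))<\tau_{b^*}$ on $J(a,\tau_{b^*})$. It contains every inner component $J(a,\tau_b)\times\{\tau_b\}$, because such a component has $b\ge b^*$.

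Thus a point of a remaining segment is covered by a region if and only if it is covered by a curtain. Apply Lemma 4 to the $O(N)$ curtains and $O(mc)$ segments. The preceding steps also take $O((N+mc)^{1+\varepsilon})$ time. ∎

**Proof of Lemma 6.** Complete linkage has increasing heights, so the isolated run performs the merges in increasing order of $\eta_\omega(\theta)$. For a node $G$, let $h^-(G)$ and $h^+(G)$ be the observed heights of the merges that create and consume it. Put $h^-=0$ for a leaf and $h^+=\infty$ for a root. A node $G$ of group $g$ is present at $\omega$ exactly when
$$\rho_g(\theta)h^-(G)<\eta_\omega(\theta)\le\rho_g(\theta)h^+(G).$$

Link each internal node to its larger child, breaking ties arbitrarily. This divides the forest into chains, each starting at a leaf. For a chain $P$, let $\bar P$ be its top node and $\rho_P$ the scale function of its group. The chain has at most $|\bar P|$ nodes. The parent of a top node is at least twice its size, so each point lies in $O(\log n)$ top nodes. Hence $\sum_P|\bar P|=O(n\log n)$.

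For $i\in\bar P$, let $b_i^P$ be the value of $h^-$ at the first node of $P$ that contains $i$. Put $\tau=\eta_\omega(\theta)$. If $\tau\le\rho_Ph^+(\bar P)$, exactly one node of $P$ is present at $\omega$, namely $\{i\in\bar P:\rho_Pb_i^P<\tau\}$. Otherwise none is.

Take chains $P,Q$ in different trees. Outside the finite set excluded in Lemma 1, nodes of $P$ and $Q$ cause a violation at $\omega$ if and only if
$$\tau\le\min\bigl(\rho_Ph^+(\bar P),\ \rho_Qh^+(\bar Q)\bigr)\tag{3}$$
and no $(i,j)\in\bar P\times\bar Q$ satisfies
$$\max\bigl(\rho_Pb_i^P,\ \rho_Qb_j^Q\bigr)<\tau<d_{ij}(\theta).\tag{4}$$
A violation persists until the last merge at which both nodes are present. So it suffices to consider the merges that consume a node of $P$ or $Q$, together with the last merge of each group.

Make one instance for each group $g$, using those of these merges that belong to $g$, and divide (3) and (4) by $\rho_g(\theta)$. Each merge now has the constant level $h_\omega$, and (3) restricts $\theta$ to an interval. This gives a horizontal segment.

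Put $r=\rho_{1-g}/\rho_g$. Then (4) defines a region as in Lemma 5, with $f_e=d_{ij}/\rho_g$. Here $\gamma_e$ is the largest of $b_i^P,b_j^Q$ whose chain lies in group $g$, and $\beta_e$ is the largest whose chain lies in the other group. An empty maximum is $0$. If group $1$ is empty, all $\beta_e$ vanish and any $r$ will do.

The instance has $N=|\bar P||\bar Q|$ regions. Suppose $a$ nodes of $P\cup Q$ lie in group $g$ and $a'$ lie in the other group. Then $m\le a+1$ and $c\le a'+1$. Each chain lies entirely in one group, so $mc\le4|\bar P||\bar Q|$. Summing over all pairs of chains gives total size $O(n^2\log^2n)$. ∎

## C Appendix for Lower Bounds

### C.1 The number of intervals

**Proof of Theorem 2.** Take points $a_1,\dots,a_m$ and $b_1,\dots,b_m$. The first coordinate of $a_i$ is $i+s$, and that of $b_j$ is $mj$. Let the remaining coordinates contribute the following squared distances:

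- $M-(i-i')^2$ between $a_i$ and $a_{i'}$;
- $M-\frac1{16}$ between $a_i$ and $b_j$;
- $M+1$ between $b_j$ and $b_{j'}$.

For large $M$, these are realized by a small deformation of a regular simplex. The observed value of $s$ is $\frac12$. Add a point $z$ at the observed mean of the $a_i$ minus $Le_1$, where $L$ is very large.

Let $C_1=\{a_1,\dots,a_m\}$ and $C_2=\{z\}$. The path (1) changes $s$ linearly and moves $z$ along $e_1$. For $-1\le s\le m^2$, we have $\theta>0$, and $z$ stays far from all other points. All squared distances within $C_1$ equal $M$, and
$$d(a_i,b_j)=M-\tfrac1{16}+(s+i-mj)^2.$$

If $s\in\{0,\dots,m^2-1\}$, then $s=mj-i$ for some $i,j$. The first merge then joins a point of $C_1$ to some $b_j$.

If $s$ is half an odd integer, every squared distance not within $C_1$ exceeds $M$. Suppose all merges so far lie within $C_1$. Let $A,B$ be two current clusters in $C_1$, and let $y,y'$ be points outside it.

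- For single, complete, average and weighted linkage, $D(A,B)=M<D(A,y)$.
- Put $V_A=\sum_i\lambda_i^A\|x_i-m_A\|^2$. For centroid and median linkage, $D(A,B)=M-V_A-V_B\le M-V_A<D(A,y)$.
- For Ward linkage, $V_A=M(|A|-1)/(2|A|)$. Substituting gives $D(A,B)=M<D(A,y)$.

In all cases $D(A,B)<D(y,y')$ as well. So the first $m-1=n-K$ merges form $C_1$ and leave the other points alone.

Membership in $S$ thus alternates along $s=-\frac12,0,\frac12,\dots,m^2-\frac12$. The argument uses finitely many strict inequalities. They persist in a neighborhood of each of these values, and after a small perturbation that makes the data generic. ∎

### C.2 Unequal variances

A *threshold program* takes an input $t\in(0,\Phi)$, where $\Phi$ is an integer, and computes bits $y_1,\dots,y_g$ by
$$y_k=\mathbf 1[\ell_k>0],\qquad \ell_k=a_kt+b_k+\sum_{l<k}w_{kl}y_l.$$
The coefficients are integers, with $a_k\in\{0,1\}$ and $a_g=0$. We require that no $\ell_k$ vanishes when $t$ is not an integer.

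**Lemma 7.** *Given a threshold program and a linear linkage, one can construct integer points $p_k^0,p_k^1$, for $1\le k\le g$, in polynomial time with the following property. For noninteger $t\in(0,\Phi)$, cluster the point $o=te_1$, the point $z=p_g^0-te_1$, and the other $2g-1$ constructed points. Then the first $2g-1$ merges put all points but one into a single cluster. The remaining point is $z$ if and only if $y_g=1$.*

**Proof.** Put $n=2g+2$. We will arrange that at every step the cluster $A$ containing $o$ absorbs one point. Before step $k$, let $\lambda_{k0}$ be the weight of $o$ in $A$, and let $\lambda_{kl}$ be the weight of the point absorbed at step $l$. These weights depend only on $k$, $l$ and the linkage. Their reciprocals are integers at most $2^n$.

For each linear linkage, the singleton $j$ that minimizes $D(A,\{j\})$ is the one that minimizes the score
$$s(j)=\|x_j\|^2-2\sum_{i\in A}\lambda_i^A\langle x_i,x_j\rangle.$$

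*Construction.* Multiply the coefficients of the last gate by $\Delta=3\Phi^2+2^{n+1}\Phi$, so that $|\ell_g|\ge\Delta$. Give $p_k^0$ first coordinate $0$, and give $p_k^1$ first coordinate $a_k/\lambda_{k0}$. Call these two points *partners*. Prescribe the Gram matrix by
$$\|p_k^0\|^2=N+kB,\qquad\|p_k^1\|^2=N+kB-2b_k,$$
$$\langle p_k^0,p_k^1\rangle=-R_k,\qquad\langle p_l^1,p_k^1\rangle=w_{kl}/\lambda_{kl}\quad(l<k),$$
with all other inner products zero. The point $z$ takes the place of $p_g^0$ as the partner of $p_g^1$. Since $a_g=0$, their inner product is still $-R_g$.

Let $W$ be an integer that bounds $\Phi^2$, every $2|b_k|$, and the absolute inner product of any two distinct data points that are not partners, for all $t\in(0,\Phi)$. These quantities do not depend on $B$, $R_k$ or $N$. Set
$$B=7W,\qquad R_k=R=2^ngB\ \ (k<g),\qquad R_g=2^{n+1}R,\qquad N=2^{n+6}R_g.$$

After subtracting the contribution of the first coordinate, the Gram matrix is integral and diagonally dominant. It is therefore a nonnegative integer combination of the matrices $(e_i\pm e_j)(e_i\pm e_j)^\top$ and $e_ie_i^\top$. Every power of two is a square or a sum of two equal squares. So the binary expansion writes each coefficient as a sum of polynomially many squares. Each square supplies one integer coordinate, and this realizes the Gram matrix.

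*Every merge involves $A$.* First consider the ideal configuration in which $o=0$ and the other points are orthogonal with squared norm $N$. Two singletons other than $o$ have $D=2N$. For average, weighted, centroid and median linkage, $D(A,\{j\})\le(2-\lambda_o^A)N$. For Ward linkage,
$$D(A,\{j\})=\Bigl(2-\frac{2}{|A|(|A|+1)}\Bigr)N.$$
In each case the gap to $2N$ is at least $2^{-n}N=64R_g$.

The actual Gram entries differ from the ideal ones by at most $2R_g$. Each of these values of $D$ is linear in the Gram entries, with absolute coefficients summing to at most $8$. So each moves by at most $16R_g$, and the gap stays positive.

*The merges follow the program.* Up to an error of at most $3W$, a point of gate $k$ has score $N+kB$, plus $2\lambda R_k$ if its partner is already in $A$ with weight $\lambda$.

Suppose that $k\le g$ and that each step $l<k$ absorbed $p_l^{y_l}$. At step $k$, the scores satisfy these bounds:

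- the two points of gate $k$ have score at most $N+kB+3W$;
- points of later gates have score at least $N+(k+1)B-3W$;
- the remaining points of earlier gates have score at least $N+2gB-3W$.

So a point of gate $k$ is absorbed. For $k<g$, the definitions give $s(p_k^0)-s(p_k^1)=2\ell_k$. For $k=g$, replacing $p_g^0$ by $z$ changes this difference by at most $\Delta<2|\ell_g|$. In both cases $p_k^1$ is absorbed exactly when $y_k=1$.

After step $g$, the remaining point of gate $g$ always has score at least $N+4R-3W$. Every other remaining point has score at most $N+gB+2R+3W$, which is smaller. So the remaining point of gate $g$ is the last one left, and it is $z$ exactly when $y_g=1$. ∎

**Proof of Theorem 3.** Let $\psi$ be a Boolean formula of size $s$ with $\kappa\le s$ variables. By padding, assume $s$ is large. Put $T=16^s$ and $\Phi=T^2$. Let $k^*$ be either $T+2^\kappa$ or $T^{3/2}$, as specified below. Call an integer $k$ *accepted* if $k=k^*$, or if $k=T+a$ where $0\le a<2^\kappa$ and the digits of $a$ satisfy $\psi$.

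There is a threshold program of polynomial size whose last bit indicates whether $\lfloor t\rfloor$ is accepted. Its first $\log_2\Phi$ gates compute the digits of $\lfloor t\rfloor$, using
$$\ell_k=t-\Phi2^{-k}-\sum_{l<k}\Phi2^{-l}y_l.$$
The others are NAND gates, with $\ell_k=3-2y_l-2y_{l'}$. Apply Lemma 7 to this program.

*The testing instance.* Let $C_1$ consist of the $m=2g$ data points of Lemma 7 other than $z$, and let $\bar x(t)$ be their mean. For a large integer $\Lambda$, put $\Lambda'=m\Lambda+1+1/m$ and add the point
$$v=\bar x(t)-\Lambda'te_1.$$
Set $C_2=\{v\}$ and $C_3=\{z\}$. The observed data are those at $t_0=k^*+\frac12$.

Let $U$ be diagonal, with entries proportional to $2$ at $o$, to $\Lambda$ at $v$, and to $1$ elsewhere. Choose the rational constant of proportionality so that $\nu^\top U\nu=(\Lambda'T)^2$.

The difference of the two tested means is $\Lambda'te_1$, so $u=e_1$. The entries of $U\nu$ are proportional to $2$ at $o$, $1$ on the rest of $C_1$, $0$ at $z$, and $-m\Lambda$ at $v$. Subtracting $1$ from all of them gives $1$, $0$, $-1$ and $-m\Lambda-1$. These are exactly the velocities of our points as $t$ varies. Hence the path (1) is our family of data sets with $\theta=\Lambda't$, up to a common translation of all points. In terms of $t$, the null law is $T\chi_q$.

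Choose $\Lambda$, of polynomial bit length, so large that $v$ takes part in none of the first $n-3=2g-1$ merges when $1\le t<\Phi$. For any $t$, the partition can equal $\{C_1,C_2,C_3\}$ only if $v$ is never merged, and then the merges are those of Lemma 7. All accepted integers are at least $1$. So, up to integer points, the part of $S$ with $0<t<\Phi$ is the union of the intervals $(k,k+1)$ over accepted $k$. In particular, the observed partition is $\{C_1,C_2,C_3\}$.

*The p-value.* The density of $t$ is proportional to
$$f(t)=(t/T)^{q-1}e^{-t^2/(2T^2)},\qquad(\log f)'(t)=\frac{q-1}{t}-\frac{t}{T^2}.$$
Both $n$ and $q$ are polynomial in $s$, whereas $T=16^s$. Thus $\int_\Phi^\infty f\le e^{-T^2/4}$ for large $s$, which bounds the contribution of the part of $S$ beyond $\Phi$. Also, $f=e^{-1/2}\bigl(1+O(q2^\kappa/T)\bigr)$ on $[T,T+2^\kappa+1]$.

First take $k^*=T+2^\kappa$. If $\psi$ has $j$ satisfying assignments, then
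$$p=\frac{1}{2(j+1)}+O(q2^\kappa/T)=\frac1{2(j+1)}+o(4^{-s}).$$
The numbers $1/(2(j+1))$ for $0\le j\le2^\kappa$ are at least $4^{-s-1}$ apart, and $n\ge2\log_2\Phi=16s$. An approximation of $p$ to within $2^{-n}$ therefore determines $j$. This proves #P-hardness.

Now take $k^*=T^{3/2}$. On $(k^*,k^*+1)$, the function $f$ is constant up to a factor $1+o(1)$, and its integral is $\exp\bigl(-T/2+O(q\log T)\bigr)$. If $\psi$ is unsatisfiable, this interval carries all but a vanishing fraction of the mass of $S$, so $p=\frac12+o(1)$. If $\psi$ is satisfiable, $S$ also contains an interval below $t_0$ on which $f$ integrates to more than $\frac12$. Then $p\le e^{-T/3}\le2^{-n}$. This proves NP-hardness. ∎
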